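# On the statistical complexity of one-pass SGD in over-parameterized models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider fitting a well-specified smooth model with one pass of stochastic gradient descent (SGD) when over-parameterization makes the minimum singular, so that the risk grows only to order $2p\ge4$ in some directions. In regular models one pass is as good as empirical risk minimization, with excess risk of order $1/n$. We show that this fails at singular minima and determine the rate that replaces it. By separating the iterate into a fast and a slow part, we prove that the worst-case local rate of optimally tuned SGD is exactly $n^{-2p/(4p-3)}$. This equals $n^{-4/5}$ for a tanh network with one surplus neuron, and it approaches $n^{-1/2}$ as $p$ grows. On an explicit model the lower bound holds even for adaptively chosen step sizes and batch sizes. The obstruction is the drift of SGD toward flat regions. For $p=2$, a second gradient evaluation on each sample cancels this drift and restores the rate $1/n$.

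## 1 Introduction

We consider learning a parametric model from a stream of i.i.d. observations $z_0,\dots,z_{n-1}$. Let $\ell(\theta;z)$ be the loss and $\theta^*\in\mathbb R^d$ a parameter that generates the data. An estimate is judged by its excess risk

$$L(\theta):=\mathbb E[\ell(\theta;z)-\ell(\theta^*;z)].$$

We study the one-pass methods

$$\theta_{t+1}=\theta_t-\eta_t\nabla\ell\big(\theta_t-\alpha\eta_t\nabla\ell(\theta_t;z_t);\,z_t\big),\tag{1}$$

where $\eta_t\ge0$ is the step size and $\alpha\in\mathbb R$ is fixed. The choice $\alpha=0$ is ordinary SGD. We call the choice $\alpha=1/2$ *midpoint SGD*.

When the Hessian of $L$ at $\theta^*$ is invertible, SGD with annealing or averaging has excess risk $O(1/n)$. One pass then matches the empirical risk minimizer (Polyak and Juditsky, 1992; Bottou and LeCun, 2003), which is a standard justification for online learning. Dereich and Kassing (2023) extend the conclusion to a manifold of minimizers, provided the Hessian is invertible in the normal directions.

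Over-parameterized models violate even this weaker condition. With a surplus neuron or a surplus column in a matrix factor, there are directions that leave the set of minimizers and have zero curvature. The classical efficiency theory does not cover such singular points (Amari et al., 2006). Yet the statistical problem remains easy: in bounded regression, least squares over a compact parameter set has excess risk $O(\log n/n)$ whatever the Hessian (Györfi et al., 2002, Chapter 11). The available guarantees for SGD rest on the Łojasiewicz inequality, and they give only $n^{-1/2}$ at a quartic minimum. To our knowledge the following questions have been open:

*At a singular minimum of a well-specified model, (1) can one pass of SGD still attain the rate $1/n$, and if not, what is its best rate? (2) Can the update be repaired without storing the data?*

**Contribution.** We answer the first question for singular minima of every order $p$, as defined in Assumption 2, and the second for the quartic case $p=2$. The table lists the exponent $a$ of the rate $n^{-a}$. "Exact" refers to the worst case over the models of order $p$.

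| Method | Order $p$ | $p=2$ |
|---|---|---|
| SGD, earlier upper bound (Fontaine et al., 2021; Fatkhullin et al., 2022) | $p/(3p-2)$ | $1/2$ |
| Variance reduction, earlier upper bound (Fatkhullin et al., 2022) | $p/(2p-1)$ | $2/3$ |
| **SGD tuned to $n$, exact** | $2p/(4p-3)$ | $4/5$ |
| **Last iterate of SGD, admissible schedule independent of $n$, exact** | $p/(2p-1)$ | $2/3$ |
| **Midpoint SGD** | at least $2p/(4p-3)$ | $1$ |
| Least squares, up to a logarithm | $1$ | $1$ |

Thus SGD can need $\epsilon^{-2+3/(2p)}$ samples to reach excess risk $\epsilon$ on a two-parameter problem for which $\epsilon^{-1}$ samples suffice.

### 1.1 Related Work

**Works related to over-parameterized dynamics.** Our starting point is the analysis of over-parameterized matrix sensing by Zhuo et al. (2021). They split the factor into a signal block, which contracts geometrically, and a redundant block, which contracts sub-linearly. Sampling error reaches the redundant block only after multiplication by the current error. This localization, used earlier for EM by Dwivedi et al. (2020), gives them the rate $1/n$, up to logarithms, after about $\sqrt n$ full-batch iterations. We carry the decomposition and the localization over to general models and to a single pass. Our first change of variables is the Morse ravine of Davis et al. (2024). Slow convergence with surplus neurons is also studied by Richert et al. (2022) and Xu and Du (2023).

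**Works related to rates of SGD.** Our models locally satisfy the Łojasiewicz inequality with exponent $1-1/(2p)$. Tadić (2015), Fontaine et al. (2021), Fatkhullin et al. (2022) and Qiu et al. (2024) derive rates from such an inequality, without assuming a well-specified model. Fatkhullin et al. show that their SGD rate is tight for a scalar recursion that bounds the algorithm. Our lower bounds concern the algorithm itself. For nondegenerate problems, see Frostig et al. (2015) and Kassing and Kruse (2026).

Limits of a single pass have been studied for hard infinite-dimensional least-squares problems (Pillaud-Vivien et al., 2018; Li et al., 2026). Our gap occurs in fixed dimension. For convex Lipschitz problems, ignorance of the horizon costs the last iterate a factor $\sqrt{\log n}$ (Kornowski and Shamir, 2026). Here it costs a power of $n$.

**Implicit regularization by noise.** Label noise is known to move SGD along a manifold of minimizers so as to decrease the trace of the Hessian (Blanc et al., 2020; Damian et al., 2021). Li et al. (2022), following Katzenberger (1991), compute this drift through the limit map of gradient flow. Our slow coordinate is a finite-order version of that map, and Lemma 2(c) with $\alpha=0$ is the analogue of their formula. That such a bias comes from Euler discretization is familiar from backward error analysis (Barrett and Dherin, 2021; Smith et al., 2021), and it suggests the classical midpoint rule. The new point is that at a singular minimum the drift leads *away* from the minimizers and changes the statistical rate.

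### 1.2 Motivating Example

Suppose that $y=\tanh x+\varepsilon$ and that we fit $a_1\tanh(s_1x)+a_2\tanh(s_2x)$. Once the fast directions have relaxed, the risk is quartic in the gap $u=s_1-s_2$. If $a_1\ne a_2$, the trace of the Hessian varies linearly in $u$. Up to constants and the sign of $u$, we therefore expect

$$u_{t+1}\approx u_t-\eta_tu_t^3+\eta_t^2 .$$

Whatever the step size, the right side is at least $u_t-u_t^6/4$. This suggests $u_n\gtrsim n^{-1/5}$ and $L(\theta_n)\gtrsim n^{-4/5}$. The calculation is only a heuristic, since it ignores the fluctuations and the coupling to the fast directions. The proofs below control both.

### 1.3 Organization

Section 2 states the theorems and checks their assumptions on examples. Section 3 gives the key lemmas and outlines the argument. Section 4 discusses the scope of the results. Full proofs are in the appendices.

### 1.4 Notations

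We write $|\cdot|$ for the Euclidean or Frobenius norm and $DF$ for the Jacobian of $F$ with respect to $\theta$. Positive constants $c,C$ may change from line to line. They depend on the model and on $\alpha$, but not on $n$, $t$ or the schedule. We write $A\asymp B$ if $cB\le A\le CB$, and $\mathbb E[Y;E]$ for $\mathbb E[Y\mathbf 1_E]$. The second moment of the gradient is $\Sigma(\theta):=\mathbb E[\nabla\ell\,\nabla\ell^\top]$.

For one step of (1) from a fixed $\theta$ with step size $\eta$, we denote by $\Delta F$ the increment of $F$. We abbreviate $F(\theta_t)$ to $F_t$.

**Definition 1 (Admissible schedule).** A deterministic sequence $\eta_t\ge0$, which may depend on $n$, is *$\gamma$-admissible* if $\sum_t\eta_t^2\le\gamma^2$ and $\eta_t\le\gamma(t+1)^{-2/5}$ for all $t$. A schedule with horizon $n$ is extended by zeros.

This includes every non-increasing schedule with $\sum_t\eta_t^2\le\gamma^2$. It also includes every schedule of length $n$ with peak at most $\gamma/\sqrt n$, whatever its warm-up, restarts or decay.

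## 2 Main Result

We work near $\theta^*$ under three assumptions.

**Assumption 1 (Smoothness).** On a neighborhood of $\theta^*$, the loss $\ell(\cdot\,;z)$ is $C^\infty$, and each of its derivatives is bounded uniformly in $z$.

**Assumption 2 (Singular minimum of order $p$).** For an integer $p\ge2$, there are smooth local coordinates $(w,u,v)$, centered at $\theta^*$, in which
$$L\asymp|u|^{2p}+|v|^2 .$$
Here $m:=\dim u\ge1$ and $\dim v\ge1$. If $w$ is absent we call the minimum *isolated*.

**Assumption 3 (Correct specification).** For some $\sigma>0$, we have $|\Sigma-\sigma^2\nabla^2L|\le C\sqrt L$ near $\theta^*$.

Assumption 3 holds for the loss $\frac12(f(\theta,x)-y)^2$ when $y=f(\theta^*,x)+\varepsilon$, the derivatives of $f$ are bounded, and $\varepsilon$ is centered, independent of $x$ and of variance $\sigma^2$. Indeed, with $e=f(\theta,x)-f(\theta^*,x)$,

$$\Sigma=\mathbb E[(\sigma^2+e^2)\nabla f\nabla f^\top],\qquad \nabla^2L=\mathbb E[\nabla f\nabla f^\top+e\nabla^2f].\tag{2}$$

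Under Assumption 1 it also holds, with $\sigma=1$, for a correctly specified negative log-likelihood. There the bounded matrix $\nabla\ell\nabla\ell^\top-\nabla^2\ell$ at $\theta$ has mean zero under the law indexed by $\theta$, and Pinsker's inequality applies.

The minimizers near $\theta^*$ form the manifold $\mathcal S=\{u=0,v=0\}$. At $\bar\theta\in\mathcal S$ we have $\ker\nabla^2L=\ker Dv$. Let $\mathcal U(\bar\theta)$ be the orthogonal complement of the tangent space of $\mathcal S$ within this kernel. It is the $m$-dimensional space of flat directions that leave $\mathcal S$. With $P_{\mathcal U}$ the orthogonal projection onto it, define the *drift*

$$b(\bar\theta):=-\frac{\sigma^2}{4}(1-2\alpha)\,P_{\mathcal U(\bar\theta)}\nabla\big(\operatorname{tr}\nabla^2L\big)(\bar\theta).\tag{3}$$

Fix a sufficiently small radius $R>0$, depending on the model and on $\alpha$, and put

$$\rho:=|\theta_0-\theta^*|,\qquad\tau:=\inf\{t:|\theta_t-\theta^*|\ge R\},\qquad e_n:=\mathbb E[L(\theta_n);\tau>n].$$

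**Theorem 1 (Upper bounds).** *Under Assumptions 1–3, let $\rho$ and $\gamma>0$ be sufficiently small. Every $\gamma$-admissible schedule satisfies $\mathbb P(\tau<\infty)\le C(\rho+\gamma)$. The following schedules are $\gamma$-admissible and have the stated rates.*

*(a) If $\eta_t=\gamma\, n^{-(2p-1)/(4p-3)}(1-t/n)$ for $t<n$, then $e_n=O(n^{-2p/(4p-3)})$.*

*(b) If $\eta_t=\gamma(2p)^{-1/2}(t+1)^{-p/(2p-1)}$, then $e_n=O(n^{-p/(2p-1)})$.*

*(c) Suppose that $p=2$ and that $b$ vanishes on $\mathcal S$. If $\eta_t=\big(\sqrt n/\gamma+\lambda(t-\lceil n/2\rceil)_+\big)^{-1}$ for $t<n$, with $\lambda>0$ a sufficiently small constant, then $e_n=O(1/n)$.*

*The constants in the three rates may depend on $\gamma$ and $\lambda$.*

**Theorem 2 (Matching lower bounds).** *Under Assumptions 1–3, suppose that $m=1$ and $b(\theta^*)\ne0$. For each $\omega\in(0,1]$ there are $\rho_0,c>0$ with the following property. Let $0<\rho\le\rho_0$, let $\langle\theta_0-\theta^*,b(\theta^*)\rangle\ge\omega\rho\,|b(\theta^*)|$, and let the schedule be $\rho$-admissible.*

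*(a) For every $n\ge\rho^{-(4p-3)}$, with probability at least $9/10$, we have $\tau>n$ and*
$$\min_{t\le n}L(\theta_t)\ge c\,n^{-2p/(4p-3)} .$$

*(b) If the minimum is isolated, then on the same event this bound holds at every convex combination of $\theta_0,\dots,\theta_n$.*

*(c) If the schedule does not depend on $n$, then $\limsup_n n^{p/(2p-1)}e_n>0$.*

The next result removes admissibility and the need for a nearby start, for one model of each order. Let $\theta\in\mathbb R^2\setminus\{0\}$ and $\theta^*=(1,0)$. Let $x$ be uniform on $\{1,2,3\}$, let $\varepsilon$ be independent and uniform on $[-1,1]$, and use the square loss with $y=f(\theta^*,x)+\varepsilon$, where

$$\big(f(\theta,1),f(\theta,2)\big)=\theta/|\theta|,\qquad f(\theta,3)=(1-1/|\theta|)^p.\tag{4}$$

Assumptions 1–3 hold, with $u=|\theta|-1$ and $v$ the polar angle.

**Theorem 3 (Adaptive step sizes and batch sizes).** *There are $\eta_{\max},c>0$, depending only on $p$, with the following property. Run mini-batch SGD on model (4) from any $|\theta_0|>1$, drawing fresh samples at each step. The step size $\eta_t\in[0,\eta_{\max}]$ and the batch size $B_t\ge1$ may be arbitrary functions of the past and of $\theta^*$. For every integer $n\ge(|\theta_0|-1)^{-(4p-3)}$, with probability at least $9/10$, every iterate computed from at most $n$ samples has $L(\theta_t)\ge c\,n^{-2p/(4p-3)}$.*

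The theorems are proved in Appendix B. Three consequences follow.

*(1) One pass of SGD is statistically suboptimal.* In model (4) the regression function is a vector in $\mathbb R^3$. Take least squares over any compact set containing $\theta^*$. In the empirical norm, its fit is at least as close to the three sample means as the truth is, so its excess risk is $O_{\mathbb P}(1/n)$. Theorems 1(a) and 3 show that the best exponent for SGD is $2p/(4p-3)<1$.

*(2) Linear decay to zero is rate-optimal, and the horizon matters.* For every model in Theorem 2, no admissible schedule has a better rate than the linear one. For $p=2$, the best last-iterate exponent drops from $4/5$ to $2/3$ when $n$ is unknown.

*(3) The midpoint rule repairs every quartic model.* The drift (3) vanishes identically when $\alpha=1/2$. By Theorem 1(c), midpoint SGD then attains $O(1/n)$ with $O(d)$ memory and two gradients per sample, for any $m$ and any dimension of $\mathcal S$.

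### 2.1 Verification on two examples

**A network with a surplus neuron.** Take the model of Section 1.2 with $x$ uniform on $[-1,1]$, bounded noise, and all four weights trained. Let $\theta^*$ have $s_1=s_2=1$ and positive outer weights $a_1^*\ne a_2^*$ that sum to one. With $\xi_i=s_i-1$, use the coordinates

$$w=a_1-a_1^*,\qquad u=\xi_1-\xi_2,\qquad v=(a_1+a_2-1,\ a_1\xi_1+a_2\xi_2).$$

Put $h_j(x)=x^j\tanh^{(j)}(x)$ and $q=a_1\xi_1^2+a_2\xi_2^2\asymp u^2+v_2^2$. The prediction error is $v_1h_0+v_2h_1+\frac12qh_2+O(q^{3/2})$. The coefficients of $x,x^3,x^5$ show that $h_0,h_1,h_2$ are linearly independent. Hence $L\asymp|v|^2+u^4$, so $p=2$ and $m=1$.

The space $\mathcal U(\theta^*)$ is spanned by the vector that moves $(s_1,s_2)$ by $(a_2^*,-a_1^*)$. Along it the prediction error vanishes to second order. By (2), $\operatorname{tr}\nabla^2L$ therefore has the same derivative in this direction as

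$$\mathbb E|\nabla f|^2=\sum_i\big(a_i^2g_1(s_i)+g_0(s_i)\big),\qquad g_1(s)=\mathbb E[x^2\operatorname{sech}^4(sx)],\quad g_0(s)=\mathbb E\tanh^2(sx).$$

This derivative is $(a_1^*-a_2^*)\big(a_1^*a_2^*g_1'(1)-g_0'(1)\big)$. It is nonzero because $g_1'(1)<0<g_0'(1)$. So the best admissible rate of SGD is $n^{-4/5}$, while midpoint SGD attains $1/n$. If the outer weights are frozen at $a_i^*$, then $w$, $v_1$ and $g_0$ drop out. The minimum is then isolated, and Theorem 2(b) also rules out Polyak–Ruppert averaging.

**Matrix sensing with surplus rank.** Let $f(\mathbf F,\mathbf A)=\langle\mathbf A,\mathbf F\mathbf F^\top\rangle$, with $\mathbf A$ and the noise bounded and $\mathbb E\langle\mathbf A,\mathbf M\rangle^2\asymp|\mathbf M|^2$ for symmetric $\mathbf M$. Let the target be nonzero and positive semidefinite, with rank smaller than both dimensions of $\mathbf F$. Write $\mathbf F=(\mathbf S;\mathbf T)$ in its eigenbasis, and let $\mathbf D$ hold its nonzero eigenvalues. Take

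- $v=(\mathbf S\mathbf S^\top-\mathbf D,\ \mathbf T\mathbf S^\top)$;
- $u=\mathbf T\mathbf N$, where the columns of $\mathbf N$ are a smoothly chosen orthonormal basis of $\ker\mathbf S$;
- $w$ a chart for the polar factor of $\mathbf S$.

Since $\mathbf T\mathbf T^\top=uu^\top+O(|v|^2)$, we get $L\asymp|v|^2+|u|^4$. At a minimizer, $\mathcal U=\{(0;\mathbf T):\mathbf T\mathbf S^\top=0\}$. Right multiplication by $\mathbf I-2\mathbf N\mathbf N^\top$ is an isometry that preserves $L$, fixes this minimizer and negates $\mathcal U$. Hence $b=0$, and ordinary SGD attains $1/n$ in one pass. This symmetry is why the obstruction does not appear in matrix sensing.

## 3 Proof of the main result

We first choose coordinates in which the population gradient nearly decouples. We then quantify the effect of a single sample. Throughout, $|\theta-\theta^*|<R$, and the step size is small enough that the step stays in the region where our estimates hold.

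One step of (1) changes $\theta$ by $-\eta\nabla\ell+\alpha\eta^2\nabla^2\ell\,\nabla\ell+O(\eta^3)$, and $\mathbb E[\nabla^2\ell\,\nabla\ell]=\frac12\nabla\operatorname{tr}\Sigma$. For a smooth function $F$, Taylor's theorem gives

$$\Delta F=-\eta\,DF\,\nabla\ell+O(\eta^2),\qquad\mathbb E\Delta F=-\eta\,DF\,\nabla L+\eta^2\mathcal BF+O(\eta^3),\tag{5}$$

where, componentwise,

$$\mathcal BF:=\tfrac12\langle\nabla^2F,\Sigma\rangle+\tfrac\alpha2\langle\nabla F,\nabla\operatorname{tr}\Sigma\rangle .$$

### 3.1 Population analysis

In arbitrary coordinates, the relaxation of $v$ feeds into $u$ and masks its slow motion. The first lemma removes this coupling to high order.

**Lemma 1 (Fast and slow coordinates).** *There are smooth coordinates $(\psi,\varphi,v)$, centered at $\theta^*$ and with the same block sizes as in Assumption 2, such that $D\varphi D\varphi^\top=I$ at $\theta^*$ and, near $\theta^*$:*

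*(a) $L\asymp|\varphi|^{2p}+|v|^2$ and $c|v|\le|\nabla L|\le C\sqrt L$;*

*(b) $|D\psi\nabla L|+|D\varphi\nabla L|\le C(|\varphi|^{2p-1}+|v|^3)$;*

*(c) $\langle\varphi,D\varphi\nabla L\rangle\ge c|\varphi|^{2p}-C|v|^4$.*

Put $r:=|\varphi|+|v|$, which is comparable to the distance to $\mathcal S$.

**Lemma 2 (Noise and drift in the slow coordinate).**

*(a) At $\bar\theta\in\mathcal S$, the rows of $D\varphi$ form a basis of $\mathcal U(\bar\theta)$.*

*(b) For each $\theta$ near $\theta^*$, $|D\varphi\nabla\ell(\theta;z)|\le Cr$ almost surely.*

*(c) On $\mathcal S$, $\mathcal B\varphi=D\varphi\,b$.*

Both lemmas are proved in Appendix A. Part (b) is the localization: the noise in the slow coordinate shrinks with the current error. Part (c) identifies a term that does not shrink.

### 3.2 Finite sample analysis

For the upper bounds we combine the two blocks into $\Phi:=(\varphi,KL)$ and put $\Psi:=|\Phi|$. By Lemma 1(a), $L|\nabla L|^2\ge c|v|^4$. By Lemma 1(c), we can therefore fix the constant $K$ so that

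$$\langle\Phi,D\Phi\nabla L\rangle=\langle\varphi,D\varphi\nabla L\rangle+K^2L|\nabla L|^2\ge cW,\qquad W:=|\varphi|^{2p}+|v|^4.\tag{6}$$

We have $\Psi\asymp|\varphi|+|v|^2$. Together with Lemma 2(b), this gives

$$W\ge c\Psi^{2p},\qquad r^2\le C\Psi,\qquad|D\Phi\nabla\ell|\le Cr.\tag{7}$$

**Lemma 3 (Contraction in one step).** *Let $j=3$ if $p=2$ and $b$ vanishes on $\mathcal S$, and let $j=2$ otherwise. Then:*

*(a) $\mathbb E\Delta L\le-c\eta|v|^2+C\eta^2$;*

*(b) $\mathbb E\Delta\Psi\le-c\eta\Psi^{2p-1}+C\eta^2$;*

*(c) $\mathbb E\Delta(\Psi^{2p})\le-c\eta\Psi^{4p-2}+C\eta^{1+j}$.*

For the lower bounds, suppose that $m=1$ and $b(\theta^*)\ne0$. By Lemma 2(a) we can choose the sign of $\varphi$ so that $\nabla\varphi(\theta^*)=b(\theta^*)/|b(\theta^*)|$.

**Lemma 4 (Limit on the progress of one step).** *There are $\kappa,\delta>0$ such that the following holds for sufficiently small $R$, with $\chi:=\varphi-\kappa L$. Suppose that*

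$$|\theta-\theta^*|<R,\qquad\chi>0,\qquad L\le\delta\chi,\qquad\eta^2\le\delta\chi.\tag{8}$$

*Then:*

*(a) $\chi\le\varphi\le2\chi$ and $|\Delta\chi|\le\chi/2$;*

*(b) $\mathbb E\Delta(\chi^{-k})\le\chi^{-k}\big(C\eta\chi^{2p-2}-c\eta^2/\chi\big)$ for $1\le k\le4p-3$;*

*(c) $\mathbb E\Delta(L^2/\chi^2)\le C\eta\Psi^{2p-1}+C\eta^3\chi^{-2}$;*

*(d) if the minimum is isolated, $\langle\theta-\theta^*,\nabla\varphi(\theta^*)\rangle\ge\chi/2$.*

### 3.3 Proof sketch for the main theorems

**The upper bounds.** After $n$ steps of size about $\eta$, Lemma 3(c) bounds the slow part of the risk by $(\eta n)^{-p/(p-1)}+\eta^{jp/(2p-1)}$. Balancing the two terms fixes the step size. The final decay removes the fluctuations of the fast part.

**The lower bounds.** Maximizing Lemma 4(b) over $\eta$ shows that $\chi^{-(4p-3)}$ gains at most a constant per step in expectation. It remains to show that (8) persists forever with high probability, which is the purpose of Lemma 4(c). In model (4) the sign of the slow coordinate is preserved on every sample path, so this step and admissibility are not needed.

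## 4 Discussion

We have determined the worst-case rate of one-pass SGD at singular minima of order $p$, identified the drift that causes it, and removed that drift for $p=2$. We close with two questions about scope.

**Why does Theorem 2 restrict the start and the schedule?** From the other side of $\mathcal S$, the drift points toward the minimizers, and a tuned schedule may exploit this. A start in a uniformly random direction meets our condition with probability close to $1/2$ when $\omega$ is small. The bound on $\sum_t\eta_t^2$ keeps the iterates from travelling along $\mathcal S$ to a distant point with a different drift. Theorem 3 shows that dropping this bound does not improve the worst-case exponent.

**What is not covered?** Theorems 1 and 2 are local, and we do not track how the constants depend on the dimension. The upper bounds allow any $m$, but the model-by-model lower bound requires $m=1$. For $p\ge3$ we do not determine the exact rate of midpoint SGD. Singularities that mix several orders, or at which $\mathcal S$ is not a manifold, lie outside Assumption 2.

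## A Proofs for population analysis

### A.1 Proof of Lemma 1

**Centering the fast coordinate.** Write $y=(w,u)$. By Assumption 2, $\partial_v^2L$ is positive definite at $\theta^*$. The implicit function theorem gives a smooth local minimizer $v^*(y)$ of $L(y,\cdot)$. Let $g(y):=L(y,v^*(y))$. Then $c|u|^{2p}\le g(y)\le L(y,0)\le C|u|^{2p}$.

Replace $v$ by $v-v^*(y)$. Now $L=g(y)+Q(y,v)$, where

$$Q\asymp|v|^2,\qquad\partial_yQ=O(|v|^2),\qquad\partial_vQ=A(y)v+O(|v|^2),\qquad A(y)\succ0 .$$

For every $w$, the Taylor expansion of $g$ in $u$ starts at degree $2p$. With Euler's identity for the leading term, this gives

$$|\partial_wg|\le C|u|^{2p},\qquad|\partial_ug|\le C|u|^{2p-1},\qquad\langle u,\partial_ug\rangle=2p\,g+O(|u|^{2p+1})\ge c|u|^{2p}.\tag{9}$$

In particular $c|v|\le|\nabla L|\le C(|u|^{2p-1}+|v|)\le C\sqrt L$.

**Correcting the other coordinates.** Define the operator $XF:=DF\,\nabla Q$. Then

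$$Xy=O(|v|),\qquad Xv=M(y)v+O(|v|^2),\qquad M(y):=(Dv\,Dv^\top)(y,0)\,A(y).$$

As a product of two positive definite matrices, $M(y)$ is diagonalizable with positive eigenvalues. Consider the map $h\mapsto(\partial_vh)M(y)v$ on homogeneous polynomials in $v$ of degree $i\ge1$. Its eigenvalues are sums of $i$ eigenvalues of $M(y)$. It is thus invertible, and its inverse is smooth in $y$.

Suppose that a smooth map $Y$ satisfies $XY=P_i+O(|v|^{i+1})$, where $P_i$ is homogeneous of degree $i$ in $v$ with coefficients smooth in $y$. Choose $h_i$ of the same form with $(\partial_vh_i)Mv=-P_i$. Since $\partial_yh_i\,Xy=O(|v|^{i+1})$, we obtain $X(Y+h_i)=O(|v|^{i+1})$. Starting from $Y=y$ and taking $i=1,2,3$ produces

$$(\psi,\varphi)=(w,u)+O(|v|),\qquad X(\psi,\varphi)=O(|v|^4).\tag{10}$$

The change of variables has a triangular Jacobian at $\theta^*$, so $(\psi,\varphi,v)$ are coordinates. Claim (a) follows. Claim (b) follows from $\nabla L=\nabla g+\nabla Q$, (9) and (10).

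**The slow contraction.** The term of $X\varphi$ that is linear in $v$ is $D\varphi Dv^\top Av$, and it vanishes by (10). Hence $D\varphi Dv^\top=0$ at $\theta^*$. At that point the rows of $D\varphi-Du$ lie in the row space of $Dv$. Therefore $D\varphi Du^\top=D\varphi D\varphi^\top=:N\succ0$ at $\theta^*$.

Multiply both $u$ and $\varphi$ by $N^{-1/2}$. This preserves (9) and (10) and makes $N=I$. Then

$$D\varphi\nabla L=\partial_ug+O\big(|\theta-\theta^*|\,|u|^{2p-1}+|v|^4\big).$$

On a small neighborhood it follows that $\langle\varphi,D\varphi\nabla L\rangle\ge c|u|^{2p}-C|v||u|^{2p-1}-C|v|^4$. Young's inequality, $2p\ge4$ and $\varphi=u+O(|v|)$ give (c). ∎

### A.2 Proof of Lemma 2

Fix $\bar\theta\in\mathcal S$ and a component $\varphi_i$, and let $H=\nabla^2L(\bar\theta)$. By Lemma 1(b), $\langle\nabla\varphi_i,\nabla L\rangle=O(r^3)$. So the gradient and the Laplacian of this function vanish at $\bar\theta$. Since $\nabla L(\bar\theta)=0$, these two facts read

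$$H\nabla\varphi_i=0,\qquad2\langle\nabla^2\varphi_i,H\rangle+\langle\nabla\varphi_i,\nabla\operatorname{tr}\nabla^2L\rangle=0.\tag{11}$$

**Claim (a).** The $m$ independent vectors $\nabla\varphi_i$ lie in $\ker H$. They are normal to $\mathcal S$ because $\varphi$ vanishes there.

**Claim (b).** Assumption 3 gives $\Sigma(\bar\theta)=\sigma^2H$. By (11), $\mathbb E\langle\nabla\varphi_i,\nabla\ell\rangle^2=0$ at $\bar\theta$, so $D\varphi\nabla\ell$ vanishes there almost surely. This map is Lipschitz in $\theta$ uniformly in $z$, and each $\theta$ is within $Cr$ of some $\bar\theta\in\mathcal S$.

**Claim (c).** If $e\in\ker H=\ker Dv$, then $L(\bar\theta+se)=O(s^4)$. By Assumption 3, $\operatorname{tr}\Sigma$ and $\sigma^2\operatorname{tr}\nabla^2L$ then have the same derivative along $e$. Taking $e=\nabla\varphi_i$ and using (11),

$$\mathcal B\varphi_i=\Big(-\frac{\sigma^2}4+\frac{\alpha\sigma^2}2\Big)\langle\nabla\varphi_i,\nabla\operatorname{tr}\nabla^2L\rangle=\langle\nabla\varphi_i,b\rangle.\qquad∎$$

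## B Proofs for the finite sample analysis

### B.1 Proof of Lemma 3

**Claim (a)** follows from (5) and Lemma 1(a).

**Claim (b).** Write $\Delta\Phi=h+O(\eta^2)$, where $h=-\eta D\Phi\nabla\ell$. By (7), $|h|^2\le C\eta^2\Psi$. If $\Psi=0$, then $h=0$ and the claim holds. Otherwise

$$|\Phi+h|\le\Psi+\frac{\langle\Phi,h\rangle}{\Psi}+\frac{|h|^2}{2\Psi},$$

and $\mathbb E\langle\Phi,h\rangle\le-c\eta\Psi^{2p}$ by (6) and (7).

**Claim (c).** We have $|\Delta\Phi|\le C(\eta r+\eta^2)$ and

$$\Delta(\Psi^{2p})\le2p\Psi^{2p-2}\langle\Phi,\Delta\Phi\rangle+C\Psi^{2p-2}|\Delta\Phi|^2+C|\Delta\Phi|^{2p}.$$

Taking expectations with (5) and (6) gives

$$\mathbb E\Delta(\Psi^{2p})\le\Psi^{2p-2}\Big(-c\eta W+C\eta^2\big(|\langle\Phi,\mathcal B\Phi\rangle|+r^2\big)+C\eta^3\Big)+C\eta^{2p}.\tag{12}$$

In general $|\langle\Phi,\mathcal B\Phi\rangle|+r^2\le C\Psi$. So (12) is at most $-c\eta\Psi^{4p-2}+C\eta^2\Psi^{2p-1}+C\eta^3$. Young's inequality gives the claim with $j=2$.

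Now let $p=2$ and $b=0$ on $\mathcal S$. Lemma 2(c) gives $|\mathcal B\varphi|\le Cr$. Since also $L\le Cr^2$, we get $|\langle\Phi,\mathcal B\Phi\rangle|\le Cr^2$. Here $W\asymp r^4$, so $C\eta^2r^2$ is at most half of $c\eta W$ plus $C\eta^3$. Thus (12) is at most $-c\eta\Psi^6+C\eta^3\Psi^2+C\eta^4$. The inequality $\eta^2\Psi^2\le\epsilon\Psi^6+C_\epsilon\eta^3$, for small $\epsilon$, gives the claim with $j=3$. ∎

### B.2 Proof of Theorem 1

**Confinement.** Let $T\le\tau$ be a bounded stopping time. Summing Lemma 3(a) and (b) yields

$$\mathbb EL_T\le C(\rho^2+\gamma^2),\qquad\mathbb E\Psi_T+\mathbb E\sum_{t<T}\eta_t\big(|v_t|^2+\Psi_t^{2p-1}\big)\le C(\rho+\gamma^2).\tag{13}$$

Hence $\mathbb E(|\varphi_T|+|v_T|)\le C(\rho+\gamma)$. By (5) and Lemma 1(b),

$$|\mathbb E\Delta\psi|\le C\eta(\Psi^{2p-1}+|v|^2)+C\eta^2,\qquad|\Delta\psi|\le C\eta .$$

So the predictable part of $\psi_T-\psi_0$ has $L^1$ norm at most $C(\rho+\gamma^2)$, and its martingale part has $L^2$ norm at most $C\gamma$. Therefore $\mathbb E|\theta_T-\theta^*|\le C(\rho+\gamma)$. Markov's inequality with $T=n\wedge\tau$ and $n\to\infty$ gives $\mathbb P(\tau<\infty)\le C(\rho+\gamma)$. The same argument bounds the probability of ever leaving the ball of radius $R/2$.

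Schedules (a) and (c) are admissible because their peak is at most $\gamma/\sqrt n$. Schedule (b) is admissible because it decreases and $\sum_{t\ge1}t^{-2p/(2p-1)}\le2p$.

**The slow part.** We may assume that $n$ is large. Let $M_t:=\mathbb E[\Psi_t^{2p};\tau>t]$ and $q:=(p-1)/p$. Lemma 3(c) and Jensen's inequality give

$$M_{t+1}\le M_t-c_1\eta_tM_t^{1+q}+C_1\eta_t^{1+j}.$$

Put $\bar\eta:=\max_{n/4\le t<n}\eta_t$, and define $\bar M$ by $c_1\bar M^{1+q}=2C_1\bar\eta^{\,j}$. Let $n/4\le t<n$.

For small $\gamma$, the map $x\mapsto x-c_1\eta_tx^{1+q}$ is increasing on $[0,\bar M]$. So $M_t\le\bar M$ implies $M_{t+1}\le\bar M$. If instead $M_t>\bar M$, then $M_{t+1}\le M_t(1-c_1\eta_tM_t^q/2)$, and so $M_{t+1}^{-q}\ge M_t^{-q}+qc_1\eta_t/2$.

For all three schedules $\sum_{n/4\le t<n/2}\eta_t\ge cn\bar\eta$. Combining the two cases,

$$M^*:=\max_{n/2\le t\le n}M_t\le C(n\bar\eta)^{-p/(p-1)}+C\bar\eta^{\,jp/(2p-1)}.$$

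Substituting $\bar\eta$ shows that $M^*$ is $O(n^{-2p/(4p-3)})$ in case (a), $O(n^{-p/(2p-1)})$ in case (b), and $O(1/n)$ in case (c).

**The fast part.** Lemma 1(a) gives $|v|^2\ge cL-C\Psi^{2p}$. Let $t_1=\lceil n/2\rceil$. By Lemma 3(a) there is $\mu>0$ such that

$$e_{t+1}\le(1-\mu\eta_t)e_t+C_2\eta_tM^*+C_2\eta_t^2,\qquad t_1\le t<n.\tag{14}$$

Unrolling the recursion gives

$$e_n\le C\exp\Big(-\mu\sum_{t_1\le t<n}\eta_t\Big)+CM^*+C\sum_{t_1\le t<n}\eta_t^2\exp\Big(-\mu\sum_{t<i<n}\eta_i\Big).$$

In cases (a) and (b) the first term decays faster than any power of $n$. In case (b) the last term is at most $C\bar\eta$, which proves the claim.

In case (a), write $\eta_t=h(n-t)$. The last term is at most

$$C\sum_{i\ge1}h^2i^2e^{-\mu hi(i-1)/2}\le C\sqrt h=O\big(n^{-(3p-2)/(4p-3)}\big).$$

Since $3p-2\ge2p$, claim (a) follows.

In case (c), take $\lambda\le\mu/2$, and let $\eta_n$ denote the value of the schedule's formula at $t=n$. For $t\ge t_1$ we have $\eta_{t+1}=\eta_t/(1+\lambda\eta_t)\ge\eta_t(1-\lambda\eta_t)$. Hence

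$$1-\mu\eta_t\le(\eta_{t+1}/\eta_t)^2,\qquad(1-\mu\eta_t)\frac{\eta_t}\lambda+\eta_t^2\le\frac{\eta_{t+1}}\lambda .$$

Induction in (14) now gives

$$e_t\le e_{t_1}(\eta_t/\eta_{t_1})^2+C_2M^*/\mu+C_2\eta_t/\lambda .$$

As $e_{t_1}\le C$, $\eta_{t_1}=\gamma/\sqrt n$ and $\eta_n=O(1/n)$, each term is $O(1/n)$ at $t=n$. ∎

### B.3 Proof of Lemma 4

We choose $\kappa$, then $\delta$, then $R$. The constants $c,C$ in this proof do not depend on $\delta$ or $R$.

By Lemma 2(c), $\mathcal B\varphi(\theta^*)=|b(\theta^*)|=:4b_0$. Fix $\kappa\in(0,1]$ such that $\kappa|\mathcal BL|\le b_0$ near $\theta^*$. Given a small $\delta\le1$, take $R$ so small that $\mathcal B\varphi\ge3b_0$ and $r\le\delta$ on the ball. Then (8) implies $\chi\le\delta$ and $\eta\le\delta$.

**Claims (a) and (d).** We have $\varphi=\chi+\kappa L\in[\chi,2\chi]$ and $r^2\le C(\varphi^2+L)\le C\delta\chi$. By (5) and Lemma 2(b), $|\Delta\chi|\le C\eta(r+\eta)$. So the relative increment $x:=\Delta\chi/\chi$ satisfies

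$$|x|\le C\eta\sqrt{\delta/\chi}\le C\delta\le1/2.\tag{15}$$

At an isolated minimum $|\theta-\theta^*|\asymp r$. Thus $\langle\theta-\theta^*,\nabla\varphi(\theta^*)\rangle\ge\varphi-Cr^2\ge\chi/2$.

**Claim (b).** By (5) and Lemma 1,

$$\mathbb E\Delta\chi\ge-C\eta\varphi^{2p-1}-C\eta|v|^3+c\kappa\eta|v|^2+2b_0\eta^2-C\eta^3\ge-C\eta\chi^{2p-1}+b_0\eta^2 .$$

We subtracted $\kappa L$ from $\varphi$ in order to absorb the term $|v|^3$ here. For $|x|\le1/2$ we have $(1+x)^{-k}\le1-kx+Cx^2$. With (15) and $\delta$ small,

$$\mathbb E(1+x)^{-k}-1\le C\eta\chi^{2p-2}-(b_0-C\delta)\frac{\eta^2}{\chi}\le C\eta\chi^{2p-2}-\frac{b_0\eta^2}{2\chi}.\tag{16}$$

**Claim (c).** Let $Y=(1+x)^{-2}-1$, so that

$$\chi^2\Delta(L^2/\chi^2)=\Delta(L^2)+L^2Y+Y\Delta(L^2).$$

From (5) we have $|\Delta L|\le C(\eta\sqrt L+\eta^2)$. From (15) and $L\le\delta\chi$ we have $|Y|\le C$ and $|Y|\sqrt L\le C\eta$. Using these bounds and (16), the three terms satisfy

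$$\begin{aligned}\mathbb E\Delta(L^2)&\le-2\eta L|\nabla L|^2+C\eta^2L+C\eta^4,\\ L^2\,\mathbb EY&\le C\delta^2\eta L^2,\\ |Y\Delta(L^2)|&\le C\eta^2L+C\eta^4.\end{aligned}$$

Moreover $|\nabla L|^2\ge cL-C\chi^{2p}$. For small $\delta$ the total is therefore at most

$$-c\eta L^2+C\eta L(\chi^{2p}+\eta)+C\eta^4\le C\eta(\chi^{4p}+\eta^2).$$

Divide by $\chi^2$ and use $\chi^{4p-2}\le\chi^{2p-1}\le\Psi^{2p-1}$. ∎

### B.4 Proof of Theorem 2

Constants may now depend on $\omega$, $\delta$ and $R$. For small $\rho$ we have $\chi_0\ge\omega\rho/2$ and $L_0\le C\rho^2$, so (8) holds at time $0$. Let $\zeta\le\tau$ be the first time at which (8) fails for $(\theta_t,\eta_t)$. By Lemma 4(a), $\chi_{t\wedge\zeta}>0$ for all $t$.

The factor in parentheses in Lemma 4(b) is at most $C\chi^{4p-3}$ for every $\eta$. Consequently, before time $\zeta$,

$$\mathbb E\Delta(\chi^{-k})\le C\quad(1\le k\le4p-3),\qquad\mathbb E\Delta(\chi^{-(2p-2)})\le C\eta.\tag{17}$$

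**Condition (8) persists.** Taking $k=5$ in (17) and applying Jensen's inequality,

$$\mathbb E\chi_{t\wedge\zeta}^{-5}\le C\rho^{-5}(t+1),\qquad\mathbb E\chi_{t\wedge\zeta}^{-2}\le C\rho^{-2}(t+1)^{2/5}.$$

There are three ways for (8) to fail at time $\zeta$.

First, the iterate may leave the ball. By Theorem 1 this has probability at most $C\rho$.

Second, we may have $\eta_\zeta^2>\delta\chi_\zeta$. By Markov's inequality and admissibility, this has probability at most

$$\sum_t(\eta_t^2/\delta)^5\,\mathbb E\chi_{t\wedge\zeta}^{-5}\le C\rho^5\sum_t(t+1)^{-3}\le C\rho^5 .$$

Third, we may have $L_\zeta>\delta\chi_\zeta$. Lemma 4(c), (13) and admissibility give, for every $n$,

$$\mathbb E\big[(L^2/\chi^2)_{n\wedge\zeta}\big]\le C\rho^2+C\rho+C\rho^{-2}\sum_t\eta_t^3(t+1)^{2/5}\le C\rho .$$

So this event also has probability at most $C\rho$.

Altogether $\mathbb P(\zeta<\infty)\le C\rho\le1/20$ when $\rho_0$ is small.

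**Claims (a) and (b).** Let $k=4p-3$. By (17), the process $\chi_{t\wedge\zeta}^{-k}+C(n-t)$, $0\le t\le n$, is a nonnegative supermartingale. Since $n\ge\rho^{-k}$, its initial value is at most $C'n$. By the maximal inequality it stays below $20C'n$ with probability at least $19/20$.

Thus, with probability at least $9/10$, we have $\zeta=\infty$ and $\min_{t\le n}\chi_t\ge cn^{-1/k}$. Claim (a) follows from $L\ge c\chi^{2p}$.

At an isolated minimum, Lemma 4(d) places all these iterates in the half-space $\langle\theta-\theta^*,\nabla\varphi(\theta^*)\rangle\ge cn^{-1/k}$. Their convex hull lies in this half-space and in the ball. On the ball $L\ge c|\theta-\theta^*|^{2p}$, which proves (b).

**Claim (c).** Let $\nu=p/(2p-1)<1$, and suppose that $e_n=o(n^{-\nu})$. We first show that the steps must be small.

We have $\mathcal BL(\theta^*)=\frac12\sigma^2|\nabla^2L(\theta^*)|^2>0$, so $\mathcal BL\ge c$ on the ball when $R$ is small. Let $\tilde L$ be $L$ times a smooth cutoff with values in $[0,1]$, equal to one on the ball of radius $R/2$ and supported in the open ball of radius $R$. Then $\langle\nabla\tilde L,\nabla L\rangle\le CL$. Also $\mathcal B\tilde L\ge c$ on the smaller ball and $\mathcal B\tilde L\ge-C$ elsewhere. The iterates stay in the smaller ball with probability at least $1-C\rho$.

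Put $\tilde e_t=\mathbb E[\tilde L_t;\tau>t]\in[0,e_t]$. Since $\tilde L_\tau=0$, equation (5) gives, for small $\rho$,

$$\tilde e_{t+1}-\tilde e_t\ge-C\eta_te_t+c\eta_t^2\ge\tfrac c2\eta_t^2-Ce_t^2 .$$

Summing over $n\le t<2n$ yields $\sum_{n\le t<2n}\eta_t^2=o(n^{1-2\nu})$. The Cauchy–Schwarz inequality and summation over dyadic blocks then give $\sum_{t<n}\eta_t=o(n^{1-\nu})$.

By the second bound in (17), $\Gamma_n:=\mathbb E\chi_{n\wedge\zeta}^{-(2p-2)}=o(n^{1-\nu})$. With probability at least $1/2$, we have $\zeta>n$ and $\chi_n^{-(2p-2)}\le4\Gamma_n$. So $e_n\ge c\,\Gamma_n^{-p/(p-1)}$. Since $(1-\nu)p/(p-1)=\nu$, this forces $n^\nu e_n\to\infty$, a contradiction. ∎

### B.5 Proof of Theorem 3

In this proof $\chi:=|\theta|-1$ and $k:=4p-3$. Condition on the past, which fixes $\theta$, $\eta$ and $B$, and suppose that $\chi>0$. The step is $-\eta$ times the mean of $B$ independent gradients. Let $A$ and $T$ be its radial and tangential components, so that the new squared norm is $(|\theta|+A)^2+T^2$.

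**The radial step.** Only samples with $x=3$ contribute to $A$. Their radial gradient is

$$\big(f(\theta,3)-\varepsilon\big)\,p\chi^{p-1}|\theta|^{-p-1},$$

which is at most $2p\chi$ in absolute value. If $\eta_{\max}\le1/(4p)$, then $|A|\le\chi/2$. So the new value $\chi_+$ is at least $\chi/2$, and $\chi$ stays positive on every sample path. For $\chi\le1$ we also have

$$|\mathbb EA|\le C\eta\chi^{2p-1},\qquad\operatorname{Var}A\le C\eta^2\chi^2/B.\tag{18}$$

**The tangential step.** Let $\chi\le1$. The tangential gradient of one sample is bounded by $3$. Its variance is at least the contribution of the label noise, which is $1/(9|\theta|^2)\ge1/36$. With $\bar g$ its mean,

$$\mathbb ET^2\ge\eta^2\big(\bar g^2+1/(36B)\big),\qquad\mathbb ET^4\le C\eta^4(\bar g^4+B^{-2})\le C(\mathbb ET^2)^2 .$$

The Paley–Zygmund inequality gives $\mathbb P(T^2\ge c\eta^2/B)\ge c$. Finally, $|T|\le1$ and $|\theta|+A\le5/2$ imply $\chi_+\ge\chi+A+T^2/6$.

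**The potential.** For $|a|\le1/2$ and $s\ge0$,

$$(1+a+s)^{-k}\le1-ka+Ca^2-c\min(1,s).$$

Apply this with $a=A/\chi$ and $s=T^2/(6\chi)$, and use (18). For $\chi\le1$ we obtain

$$\mathbb E\Delta(\chi^{-k})\le\chi^{-k}\Big(C\eta\chi^{2p-2}+C\frac{\eta^2}B-c\min\Big\{1,\frac{\eta^2}{B\chi}\Big\}\Big).\tag{19}$$

Choose small constants $\chi_*\le1$ and $\eta_{\max}$. For $\chi\le\chi_*$, the second term in parentheses is then at most half the size of the third, and the first is at most $c/2$. There are three cases.

- If $\chi\le\chi_*$ and $\eta^2\ge B\chi$, then (19) is nonpositive.
- If $\chi\le\chi_*$ and $\eta^2<B\chi$, then (19) is at most $C\eta\chi^{-(2p-1)}-\frac c{2B}\eta^2\chi^{-(4p-2)}\le CB$.
- If $\chi>\chi_*$, then $\chi_+^{-k}\le(2/\chi_*)^k$.

Hence $\mathbb E\Delta(\chi^{-k})\le CB$ in all cases.

Let $N_t=B_0+\dots+B_{t-1}$, and stop at the first $t$ with $N_t+B_t>n$. This is a stopping time, because $B_t$ is chosen before the batch is drawn. The stopped process $\chi_t^{-k}+C(n-N_t)$ is a nonnegative supermartingale with initial value at most $(C+1)n$. By the maximal inequality, with probability at least $9/10$, every iterate with $N_t\le n$ has $\chi_t\ge cn^{-1/k}$. The theorem follows from $L\ge f(\theta,3)^2/6\ge c\min(1,\chi)^{2p}$. ∎

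## References

S. Amari, H. Park, and T. Ozeki. Singularities affect dynamics of learning in neuromanifolds. *Neural Computation*, 2006.

D. Barrett and B. Dherin. Implicit gradient regularization. *ICLR*, 2021.

G. Blanc, N. Gupta, G. Valiant, and P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. *COLT*, 2020.

L. Bottou and Y. LeCun. Large scale online learning. *NIPS*, 2003.

A. Damian, T. Ma, and J. D. Lee. Label noise SGD provably prefers flat global minimizers. *NeurIPS*, 2021.

D. Davis, D. Drusvyatskiy, and L. Jiang. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. arXiv:2409.19791, 2024.

S. Dereich and S. Kassing. Central limit theorems for stochastic gradient descent with averaging for stable manifolds. *Electronic Journal of Probability*, 2023.

R. Dwivedi, N. Ho, K. Khamaru, M. J. Wainwright, M. I. Jordan, and B. Yu. Singularity, misspecification and the convergence rate of EM. *Annals of Statistics*, 2020.

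I. Fatkhullin, J. Etesami, N. He, and N. Kiyavash. Sharp analysis of stochastic optimization under global Kurdyka–Łojasiewicz inequality. *NeurIPS*, 2022.

X. Fontaine, V. De Bortoli, and A. Durmus. Convergence rates and approximation results for SGD and its continuous-time counterpart. *COLT*, 2021.

R. Frostig, R. Ge, S. M. Kakade, and A. Sidford. Competing with the empirical risk minimizer in a single pass. *COLT*, 2015.

L. Györfi, M. Kohler, A. Krzyżak, and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

S. Kassing and T. Kruse. Optimal asymptotic rates for (stochastic) gradient descent under the local PL-condition: A geometric approach. arXiv:2605.14663, 2026.

G. S. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Annals of Probability*, 1991.

G. Kornowski and O. Shamir. Gradient descent's last iterate is often (slightly) suboptimal. arXiv:2604.13870, 2026.

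B. Li, Z. Wang, F. Chen, S. Zhao, R. Zheng, and L. Wu. Optimal learning rate schedules under functional scaling laws: Power decay and warmup-stable-decay. arXiv:2602.06797, 2026.

Z. Li, T. Wang, and S. Arora. What happens after SGD reaches zero loss? A mathematical framework. *ICLR*, 2022.

L. Pillaud-Vivien, A. Rudi, and F. Bach. Statistical optimality of stochastic gradient descent on hard learning problems through multiple passes. *NeurIPS*, 2018.

B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*, 1992.

J. Qiu, B. Ma, and A. Milzarek. Convergence of SGD with momentum in the nonconvex setting: A time window-based analysis. arXiv:2405.16954, 2024.

F. Richert, R. Worschech, and B. Rosenow. Soft mode in the dynamics of over-realizable online learning for soft committee machines. *Physical Review E*, 2022.

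S. L. Smith, B. Dherin, D. Barrett, and S. De. On the origin of implicit regularization in stochastic gradient descent. *ICLR*, 2021.

V. B. Tadić. Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema. *Stochastic Processes and their Applications*, 2015.

W. Xu and S. S. Du. Over-parameterization exponentially slows down gradient descent for learning a single neuron. *COLT*, 2023.

J. Zhuo, J. Kwon, N. Ho, and C. Caramanis. On the computational and statistical complexity of over-parameterized matrix sensing. arXiv:2102.02756, 2021.
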